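\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\cM}{\mathcal{M}}
\newcommand{\Pen}{\operatorname{Pen}}
\newcommand{\hf}{\hat{f}}
\newcommand{\hte}{\hat{\theta}}
\newcommand{\hM}{\widehat{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf A short proof of the oracle inequalities for model selection and aggregation in linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Abramovich, De Canditiis and Pensky obtained oracle inequalities, with high probability and in expectation, for model selection and Q-aggregation over an overcomplete dictionary in a linear inverse problem. We give a short self-contained proof. The noise is controlled atom by atom, through one remainder that serves both estimators and both types of bounds. For the Q-aggregate, a transfer of weight between two models shows that all estimators with positive weight lie in one half-space. So does their average, and this is the sharp oracle inequality. Three of the four original inequalities follow with the same or better constants. The fourth is false as printed in the arXiv version. We prove its corrected form and show that the coefficient of the logarithmic term is the best possible.
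\end{abstract}

\vspace{2mm}
{\em AMS Subject Classification}: 62G05.

\section{Introduction}

In a statistical linear inverse problem, an unknown $f$ has to be recovered from a noisy observation of $Af$. When the problem is ill-posed, inversion of $A$ amplifies the noise, by amounts that vary widely from one direction to another. Classical remedies expand $f$ in a single basis, such as the singular vectors of $A$ (Cavalier {\em et al.}, 2002) or wavelets (Donoho, 1995). An overcomplete dictionary offers sparser expansions. Pensky (2016) combined such dictionaries with the Lasso, at the price of a compatibility condition.

Abramovich, De Canditiis \& Pensky (2018), hereafter ADP, assumed only that a minimal sparse eigenvalue of the dictionary is positive. They penalized each atom in proportion to the variance of its empirical coefficient. Their Theorem~1 gives oracle inequalities for the resulting model selection estimator, and their Theorem~2 gives sharp ones, with leading constant one, for a Q-aggregate. All our references to ADP are to the arXiv version of October 2017, which we have not compared with the journal text.

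Oracle inequalities for Q-aggregation go back to Rigollet (2012) and Dai, Rigollet \& Zhang (2012). The usual proofs combine the curvature of the criterion with the bias--variance identity for a mixture (see, e.g., Lecu\'e \& Rigollet, 2014; Mourtada, Va\v{s}kevi\v{c}ius \& Zhivotovskiy, 2023). ADP follow this route. They compare the criterion with its population version along a segment, apply the identity twice and pass to a limit. They then bound a remainder that depends on the random weights, using an inequality that is uniform over the models. The shortest form of the deterministic step known to us is Proposition~3.2 of Bellec (2018). It starts from the first-order optimality condition, and the algebra behind it still rests on the mixture identity, his (4.4). It leaves the stochastic step to be done.

In this paper we simplify both steps. First, we apply the optimality condition to {\em two models at a time} and remove the noise before averaging. What remains is a linear inequality, and its average is a difference of two squares. No mixture identity, strong convexity or population criterion is needed. Second, we bound the noise by a sum of $p$ scalar excesses that does not depend on the selected model or on the weights. Each estimator then satisfies one inequality for every realization of the noise, from which the bounds in probability and in expectation are read off. The only probabilistic input is the tail of one normal variable.

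The individual tools are not new. Averaged over the models, our two-model inequality is the first-order condition used by Bellec (2018). Passing from models to atoms by a minimal eigenvalue is done in ADP and in Bunea, Tsybakov \& Wegkamp (2007). Summing excesses over thresholds is familiar from Donoho \& Johnstone (1994) and is close to the risk hull idea of Cavalier \& Golubev (2006). For model selection we use the classical comparison with the projection of $f$, as in Birg\'e \& Massart (2001).

Section~\ref{sec:setup} fixes the notation. The two theorems are stated and compared with those of ADP in Sections~\ref{sec:ms} and~\ref{sec:q}. The Appendix contains the proofs.

\section{Setup and notations}\label{sec:setup}

We observe
\begin{equation}\label{eq:model}
y=Af+\sigma\eps,\qquad \eps\sim N(0,I_n),
\end{equation}
where $f\in\mathbb{R}^m$ is unknown, while $\sigma>0$ and the $n\times m$ matrix $A$ of rank $m$ are known. Put
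\[
z=(A^TA)^{-1}A^Ty=f+\xi,\qquad \xi=\sigma(A^TA)^{-1}A^T\eps .
\]
The dictionary consists of $p\ge2$ unit vectors $\phi_j\in\mathbb{R}^m$, the columns of a matrix $\Phi$. Let $\psi_j$ be the columns of $\Psi=A(A^TA)^{-1}\Phi$. The only assumption is that, for some $r\ge 1$,
\begin{equation}\label{eq:nu}
\nu_r^2=\min_{0<\|x\|_0\le r}\frac{\|\Phi x\|^2}{\|x\|^2}>0,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm and $\|x\|_0$ counts the nonzero entries of $x$.

A model is a set $M\subseteq\{1,\ldots,p\}$. Let $H_M$ be the orthogonal projection on $V_M=\operatorname{span}\{\phi_j:j\in M\}$, and let $f_M=H_Mf$ and $\hf_M=H_Mz$. Fix $\delta>0$ and write
\[
L=(\delta+1)\ln p,\qquad w_j=\frac{\sigma^2\|\psi_j\|^2}{\nu_r^2},\qquad W_M=\sum_{j\in M}w_j .
\]
In the notation of ADP, $W_M=\sigma^2\nu_r^{-2}\|\Psi_M\|_F^2$.

Throughout, $\cM$ is any nonempty deterministic collection of models of size at most $r/2$. For the bounds in probability, ADP take all such models. For the bounds in expectation they take
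\[
\cM_\gamma=\{M:\ |M|\le r/2,\ W_M\le\Gamma\},\qquad \Gamma=\frac{\gamma^2\sigma^2n}{\nu_r^2},
\]
where the last condition on $M$ is their $\|\Psi_M\|_F^2\le\gamma^2n$. Let $J$ be the union of the models in $\cM$ and let $\bar w=p^{-1}\sum_{j\in J}w_j$. If $\cM=\cM_\gamma$, then $\bar w\le\Gamma$.

The noise will enter only through the variables
\[
\eta_j=\frac{\langle\xi,\phi_j\rangle}{\nu_r}=\frac{\sigma\langle\eps,\psi_j\rangle}{\nu_r}\sim N(0,w_j),
\]
which need not be independent. Define
\[
Z_M=\sum_{j\in M}\eta_j^2,\qquad R=\sum_{j\in J}(\eta_j^2-2Lw_j)_+ .
\]
Term by term,
\begin{equation}\label{eq:Z}
EZ_M=W_M\quad\text{and}\quad Z_M\le 2LW_M+R\qquad\text{for all }M\in\cM .
\end{equation}
In the minimizations below, ties may be broken by any measurable rule.

\section{Model selection by penalized empirical risk}\label{sec:ms}

The first estimator is $\hf_{\hM}$, where
\begin{equation}\label{eq:mhat}
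\hM\in\operatorname*{argmin}_{M\in\cM}\left\{\|z-\hf_M\|^2+\Pen(M)\right\}.
\end{equation}

\begin{theorem}\label{th:ms}
Let $0<a<1$ and suppose that $\Pen(M)\ge 4LW_M/a$ for all $M\in\cM$. For every realization of the noise in \eqref{eq:model} and every $M\in\cM$,
\begin{equation}\label{eq:ms-path}
(1-a)\|\hf_{\hM}-f\|^2\le(1+a)\|f_M-f\|^2+\Pen(M)+\frac2a\,(Z_M+R).
\end{equation}
This has two consequences.
\begin{enumerate}
\item Outside an event of probability at most $p^{-\delta}/2$,
\begin{equation}\label{eq:ms-prob}
\|\hf_{\hM}-f\|^2\le\frac{1+a}{1-a}\,\min_{M\in\cM}\left\{\|f_M-f\|^2+\frac{2}{1+a}\Pen(M)\right\}.
\end{equation}
\item For $\cM=\cM_\gamma$,
\begin{equation}\label{eq:ms-exp}
E\|\hf_{\hM}-f\|^2\le\frac{1+a}{1-a}\,\min_{M\in\cM}\left\{\|f_M-f\|^2+\frac{3}{2(1+a)}\Pen(M)\right\}+\frac{4\Gamma p^{-\delta}}{a(1-a)}.
\end{equation}
\end{enumerate}
\end{theorem}

Theorem~\ref{th:ms} contains Theorem~1 of ADP. Inequality \eqref{eq:ms-exp} is exactly their (12). Their (11) is \eqref{eq:ms-prob} with the larger number $(a^2+a+4)/2$ in place of $2$, and with the larger exceptional probability $\sqrt{2/\pi}\,p^{-\delta}$.

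\section{Q-aggregation}\label{sec:q}

Let $\Theta_{\cM}$ be the simplex of probability vectors on $\cM$, with vertices $e_M$. For $\theta\in\Theta_{\cM}$ put $\hf_\theta=\sum_{M}\theta_M\hf_M$. The Q-aggregate is $\hf_{\hte}$, where $\hte$ minimizes
\begin{equation}\label{eq:Q}
Q(\theta)=\frac12\|z-\hf_\theta\|^2+\sum_{M\in\cM}\theta_M\left(\frac12\|z-\hf_M\|^2+4LW_M\right)
\end{equation}
over $\Theta_{\cM}$. The criterion (18) of ADP equals $2Q$, so this is their estimator.

\begin{theorem}\label{th:q}
For every realization of the noise in \eqref{eq:model} and every $M\in\cM$,
\begin{equation}\label{eq:q-path}
\|\hf_{\hte}-f\|^2\le\|f_M-f\|^2+4LW_M+3Z_M+2R .
\end{equation}
This has two consequences.
\begin{enumerate}
\item Outside an event of probability at most $p^{-\delta}/2$,
\begin{equation}\label{eq:q-prob}
\|\hf_{\hte}-f\|^2\le\min_{M\in\cM}\left\{\|f_M-f\|^2+10LW_M\right\}.
\end{equation}
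\item For any $\cM$,
\begin{equation}\label{eq:q-exp}
E\|\hf_{\hte}-f\|^2\le\min_{M\in\cM}\left\{\|f_M-f\|^2+(3+4L)W_M\right\}+2\bar w\,p^{-\delta}.
\end{equation}
For $\cM=\cM_\gamma$, the last term is at most $2\gamma^2\sigma^2\nu_r^{-2}\,np^{-\delta}$.
\end{enumerate}
\end{theorem}

Inequality \eqref{eq:q-prob} is (19) of ADP, with a smaller exceptional probability. Their argument in expectation leads to \eqref{eq:q-exp} for $\cM=\cM_\gamma$, with the remainder $4\Gamma p^{-\delta}$; see their Lemma~4 and the last display of their proof. Thus \eqref{eq:q-exp} at least halves that remainder, and it needs no restriction on $W_M$.

The printed inequality (20) of ADP differs from what their argument gives. Apart from the misprint $\hf_{\hM}$ for $\hf_{\hte}$, it has $3+2L$ in place of $3+4L$, and its remainder $2\gamma^2np^{-\delta}$ lacks the factor $\sigma^2/\nu_r^2$. The next proposition shows that both corrections are necessary. It is not used in the proofs of the theorems.

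\begin{proposition}\label{prop}
Let $n=m=p=2$, $\gamma=1$ and $\cM=\cM_\gamma$.
\begin{enumerate}
\item Let $r=2$ and $\sigma=1$. For every $c<4$ there are $A$ and $\Phi$ such that no constant $C$ makes
\begin{equation}\label{eq:false}
E\|\hf_{\hte}-f\|^2\le\min_{M\in\cM}\left\{\|f_M-f\|^2+cLW_M\right\}+C
\end{equation}
true for all $f$ and all $\delta>0$.
\item Let $r=4$ and $f=0$, so that the minimum in \eqref{eq:q-exp} is zero. For every $\sigma>0$ and every invertible dictionary matrix $\Phi$, the choice $A=\Phi^T$ gives $E\|\hf_{\hte}-f\|^2\ge c_\delta\,\sigma^2/\nu_r^2$, where $c_\delta>0$ depends on $\delta$ only.
\end{enumerate}
\end{proposition}

\section*{Appendix}

One lemma contains all that we need about the noise.

\begin{lemma}\label{lem}
For $K,M\in\cM$, $d\in V_{K\cup M}$ and $t>0$,
\begin{equation}\label{eq:noise}
2\langle\xi,d\rangle-t\|d\|^2\le\frac{Z_{K\cup M}}{t}\le\frac{2LW_K+Z_M+R}{t}.
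\end{equation}
Moreover, $P(R>0)\le p^{-\delta}/2$ and $ER\le\bar w\,p^{-\delta}$.
\end{lemma}

\begin{proof}
Write $d=\nu_r^{-1}\sum_{j\in K\cup M}x_j\phi_j$. Since $|K\cup M|\le r$, assumption \eqref{eq:nu} gives $\|d\|^2\ge\sum_jx_j^2$. Hence
\[
2\langle\xi,d\rangle-t\|d\|^2\le\sum_{j\in K\cup M}(2\eta_jx_j-tx_j^2)\le\sum_{j\in K\cup M}\frac{\eta_j^2}{t}.
\]
The second inequality in \eqref{eq:noise} follows from $Z_{K\cup M}\le Z_K+Z_M$ and \eqref{eq:Z}.

For $g\sim N(0,1)$, the function
\[
e^{x/2}P(g^2>x)=\sqrt{2/\pi}\int_0^\infty e^{-u\sqrt{x}-u^2/2}\,du
\]
decreases in $x$. At $x=2\ln2=1.386\ldots$ it is below $1/2$, because the upper quartile of $\chi^2_1$ is $1.323\ldots$ Since $L\ge\ln2$, we get $P(g^2>x)\le e^{-x/2}/2$ for $x\ge2L$. As $pe^{-L}=p^{-\delta}$,
\[
P(R>0)\le p\,P(g^2>2L)\le\frac{p^{-\delta}}{2},\qquad
ER=p\bar w\int_{2L}^\infty P(g^2>x)\,dx\le\bar w\,p^{-\delta}.\qedhere
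\]
\end{proof}

\subsection*{Proof of Theorem \ref{th:ms}}

Fix $M\in\cM$, and put $K=\hM$ and $d=\hf_K-f_M$. The point of $V_M$ nearest to $z$ is $\hf_M$, so \eqref{eq:mhat} implies
\[
\|z-\hf_K\|^2+\Pen(K)\le\|z-f_M\|^2+\Pen(M).
\]
Substitute $z=f+\xi$ and apply \eqref{eq:noise} with $t=a/2$. The term $4LW_K/a$ is absorbed by $\Pen(K)$:
\begin{align*}
\|\hf_K-f\|^2-\|f_M-f\|^2
&\le2\langle\xi,d\rangle-\Pen(K)+\Pen(M)\\
&\le\frac a2\|d\|^2+\frac2a(Z_M+R)+\Pen(M).
\end{align*}
Since $\|d\|^2\le2\|\hf_K-f\|^2+2\|f_M-f\|^2$, this proves \eqref{eq:ms-path}.

On the event $\{R=0\}$, \eqref{eq:Z} gives $2Z_M/a\le\Pen(M)$ for all $M\in\cM$, and \eqref{eq:ms-prob} follows.

Finally, let $\cM=\cM_\gamma$. From $1\le L+e^{-L}\le L+p^{-\delta}$ we have $W_M\le LW_M+\Gamma p^{-\delta}$. Therefore
\[
\frac2a\,E(Z_M+R)\le\frac2a\left(LW_M+2\Gamma p^{-\delta}\right)\le\frac12\Pen(M)+\frac{4\Gamma p^{-\delta}}{a},
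\]
and the expectation of \eqref{eq:ms-path} yields \eqref{eq:ms-exp}. \hfill$\Box$

\subsection*{Proof of Theorem \ref{th:q}}

Write $\hf=\hf_{\hte}$ and fix $M\in\cM$. Take any $K$ with $\hte_K>0$ and put $d=\hf_K-\hf_M$. Moving a weight $s\in[0,\hte_K]$ from $K$ to $M$ replaces $\hf$ by $\hf-sd$ and cannot decrease $Q$. So the derivative of \eqref{eq:Q} at $s=0$ is nonnegative:
\[
\langle z-\hf,d\rangle+\frac12\|z-\hf_M\|^2-\frac12\|z-\hf_M-d\|^2+4L(W_M-W_K)\ge0 .
\]
Expand the last square, substitute $z=f+\xi$ and apply \eqref{eq:noise} with $t=1/2$:
\begin{align*}
\langle\hf+\hf_M-2f,\ \hf_K-\hf_M\rangle
&\le2\langle\xi,d\rangle-\frac12\|d\|^2+4L(W_M-W_K)\\
&\le4LW_M+2Z_M+2R .
\end{align*}
The left-hand side is affine in $\hf_K$, and the final bound does not depend on $K$. Averaging with the weights $\hte_K$ therefore replaces $\hf_K$ by $\hf$, and the left-hand side becomes a difference of squares:
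\[
\|\hf-f\|^2-\|\hf_M-f\|^2\le4LW_M+2Z_M+2R .
\]
By Pythagoras, $\|\hf_M-f\|^2=\|f_M-f\|^2+\|H_M\xi\|^2$. The first inequality in \eqref{eq:noise}, with $K=M$, $d=H_M\xi$ and $t=1$, reads $\|H_M\xi\|^2\le Z_M$. This proves \eqref{eq:q-path}.

On the event $\{R=0\}$ we have $Z_M\le2LW_M$ for all $M\in\cM$, which gives \eqref{eq:q-prob}. Since $EZ_M=W_M$ and $ER\le\bar w\,p^{-\delta}$, the expectation of \eqref{eq:q-path} gives \eqref{eq:q-exp}. \hfill$\Box$

\subsection*{Proof of Proposition \ref{prop}}

{\em Part 1.} Fix $0<t<1/3$. Take
\[
\phi_1=(1,0)^T,\qquad\phi_2=(\cos t,\sin t)^T,\qquad w_1=t^2,\qquad w_2=t/2+2t^2 .
\]
These values of $w_j$ are realized by $A=\Psi^{-1}\Phi^T$ with $\Psi=\nu_r\operatorname{diag}(\sqrt{w_1},\sqrt{w_2})$. Since $\|\psi_j\|\le1$, we have $\cM_\gamma=\{\emptyset,\{1\},\{2\}\}$. Put $d_K=\hf_K-\hf_{\{1\}}$. Expanding the squares in \eqref{eq:Q} around $\hf_{\{1\}}$ gives
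\[
Q(\theta)-Q(e_{\{1\}})=\sum_{K\ne\{1\}}\theta_KD_K+\frac12\|\hf_\theta-\hf_{\{1\}}\|^2,
\]
where
\[
D_K=2\langle\hf_{\{1\}}-z,d_K\rangle+\frac12\|d_K\|^2+4L(W_K-w_1).
\]
Let $f=\sqrt L\,(1,1)^T$ and $\delta\to\infty$. Then $z/\sqrt L\to(1,1)^T$ for every $\eps$, so
\[
\lim\frac{D_\emptyset}{L}=\frac12-4t^2>0,\qquad
\lim\frac{D_{\{2\}}}{L}\ge-2\sin t\,(\cos t+\sin t)+2t+4t^2\ge2t^2>0 .
\]
Hence $\hte=e_{\{1\}}$ with probability tending to one. On that event the second coordinate of $\hf_{\hte}$ vanishes, so $\|\hf_{\hte}-f\|^2\ge L$. On the other hand, $\|f_{\{2\}}-f\|^2=L(1-\sin2t)$. If \eqref{eq:false} held, then taking $M=\{2\}$, dividing by $L$ and passing to the limit would give
\[
c\ge\frac{\sin2t}{t/2+2t^2}.
\]
The right-hand side tends to $4$ as $t\to0$, so this fails for small $t$.

\medskip\noindent
{\em Part 2.} Here $\Psi=I_2$, so the full model $\{1,2\}$ belongs to $\cM_\gamma$, and it fits $z$ exactly. Thus
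\[
\frac12\|z-\hf_{\hte}\|^2\le Q(\hte)\le Q(e_{\{1,2\}})=\frac{8L\sigma^2}{\nu_r^2}.
\]
Also $\|z\|^2=\sigma^2\eps^T(\Phi^T\Phi)^{-1}\eps\ge\sigma^2g^2/\nu_r^2$, where $g\sim N(0,1)$ is the coordinate of $\eps$ along a unit eigenvector of $\Phi^T\Phi$ with eigenvalue $\nu_r^2$. By the triangle inequality,
\[
\|\hf_{\hte}\|\ge\frac{\sigma}{\nu_r}\left(|g|-4\sqrt L\right)_+ .
\]
The claim follows with $c_\delta=E\big[(|g|-4\sqrt L)_+^2\big]$. \hfill$\Box$

\end{document}
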